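# Shape Flexibility and the Minimax Exponent in Spatial Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zheng (2025) measure the flexibility of a spatial anomaly by the number $K$ of segments it has on each column of an $n$-point lattice. At constant signal level, their minimax localization error is $\sqrt n$ up to a logarithm, whatever the value of $K$. We impose the segment condition on lines of every direction, for regions with a bounded number of boundary curves. No smoothness is assumed, and $K=1$ is convexity. We show that $K$ then governs the exponent of the minimax rate, which lies between
$$n^{1/2-C\log^{3/2}(2K)/\sqrt K}\qquad\text{and}\qquad n^{1/2-1/(240K+2)}\log n .$$
Thus every finite $K$ improves on $\sqrt n$ by a power of $n$, and the improvement in the exponent vanishes polynomially in $1/K$. The convex exponent $1/3$ already fails at $K=17$. A single polynomial-time estimator, which does not know $K$, is minimax optimal for every $K$ up to a factor of order $\log n$. The same arguments extend the planar Dudley–Bronshtein entropy bound and Jarník's lattice point theorem to curves that meet every line boundedly often.

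## 1 Introduction

Anomalies in spatial data, such as marine heatwaves, tumours and burn scars, are regions with bays, holes and several components. A statistical theory for them needs a description of shape that admits these features, and it should tell us how much accuracy each increase in flexibility costs.

Wang and Zheng (2025) describe shape by counting. Their regions have at most $K$ segments on each column of a $\sqrt n\times\sqrt n$ lattice. At constant signal level they obtain the minimax error $\sqrt n$, up to a logarithm, against $n$ for unrestricted regions. They interpret this as a trade-off between geometric flexibility and the detection rate. Their exponent, however, does not depend on $K$. Their condition also depends on the orientation of the lattice, which for a physical anomaly is arbitrary. This suggests asking for at most $K$ segments on *every* line.

Existing rates for set estimation rest on other assumptions. Under random design, with errors in area multiplied by $n$, the rate is $n^{1/2}$ for Lipschitz boundaries and $n^{1/3}$ for convex or twice differentiable ones (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Wedgelets adapt to Hölder smoothness in this range (Donoho, 1999). On lattices and graphs, guarantees are expressed through boundary length (Fan and Guan, 2018) or rectangular structure (Madrid Padilla et al., 2021; Bonnerjee et al., 2026).

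In discrete geometry, sets with at most $K$ segments on every line are called $K$-convex (Aichholzer et al., 2012). Their perimeter is bounded, which points to the rate $\sqrt n$; see Vardakis and Volberg (2021) for related Lipschitz regularity. On the other hand, a curve that meets each line at most three times consists of boundedly many convex arcs (Bárány et al., 2016), as does an algebraic curve of bounded degree. This points to $n^{1/3}$, with $K$ affecting only the constant. To our knowledge, neither the minimax rate nor the metric entropy of the class has been studied.

In this paper we show that both guesses are wrong. The exponent is smaller than $1/2$ for every $K$, and its distance from $1/2$ is $K^{-\Theta(1)}$. The upper bound rests on a new geometric inequality for curves that cross each line boundedly often. The lower bound nests sheared copies of a random curve in such a way that crossings do not accumulate across scales. We also identify the minimax risk, up to a logarithm, with an extremal quantity that one estimator attains for all $K$ simultaneously. We do not determine the exact exponent.

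Section 2 sets out the model, the regional class and the estimator. Section 3 gives the consistency theory, and Section 4 the minimax analysis. Section 5 treats metric entropy and lattice points on curves. The algorithm and all proofs are in the Supplementary Material.

## 2 Detection of spatial anomalies

### 2.1 Model setup

Let $\mathcal S=\{1,\dots,N\}^2$ with $N\ge2$, and let $n=N^2$. We observe
$$Y(s)=\mu(s)+\varepsilon(s),\qquad s\in\mathcal S .$$
There are $m^*\ge1$ disjoint anomaly regions $R_1^*,\dots,R_{m^*}^*$, with union $R^*$. The mean equals $\mu_j^*$ on $R_j^*$. Elsewhere it equals a known baseline, which we take to be zero. The loss is $D(R,R')=|R\,\triangle\,R'|$.

**Assumption 1.** (Sub-Gaussian errors) For every $u\in\mathbb R^{\mathcal S}$, $\ \mathbb E\exp\langle u,\varepsilon\rangle\le\exp(\sigma^2\|u\|^2/2)$.

This allows spatial dependence. For example, it holds for a centered Gaussian field whose covariance matrix has operator norm at most $\sigma^2$.

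**Assumption 2.** (Signal strength) For all $j$, $\ \Delta\le|\mu_j^*|\le\Lambda\Delta$, where $\sigma/\sqrt n\le\Delta\le\sigma$.

Throughout, we write
$$\kappa=\frac{n\Delta^2}{\sigma^2},\qquad a=\Big\lceil\frac{\sigma^2}{\Delta^2}\Big\rceil,\qquad \phi(K)=\frac{\log^{3/2}(2K)}{\sqrt K}.$$
Here $\kappa$ is the total signal-to-noise ratio, and $a$ is the size of a barely detectable patch. Note that $a\le n$ and $\kappa/2\le n/a\le\kappa$. The letters $c,C$ denote positive absolute constants, and subscripts indicate any further dependence.

### 2.2 Isotropic regional class

**Definition 1.** (Order) A finite family of polygonal curves has *order at most $k$* if every line through no vertex meets at most $k$ edges.

**Definition 2.** (Isotropic regional class) A *boundary* is a finite family of closed polygonal curves in $(0,N+1)^2\setminus\mathcal S$. It *encloses* a site if a generic ray from that site crosses an odd number of edges. For $K\ge1$ and $1\le H\le\infty$, the class $\mathcal R_{K,H}$ consists of the sets of sites enclosed by boundaries that have order at most $2K$ and at most $H$ curves.

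The number of vertices is unrestricted. Curved boundaries are therefore included: Jordan curves that avoid $\mathcal S$ and together meet almost every line at most $2K$ times can be replaced by fine inscribed polygons. For disjoint simple curves, $H$ bounds the number of components and holes. Our curves may also intersect. Every member of $\mathcal R_{K,H}$ belongs to the class of Wang and Zheng (2025) with the same $K$.

**Assumption 3.** (Regional flexibility) Each $R_j^*$ belongs to $\mathcal R_{K,H}$.

### 2.3 Trapezoidal partitions and penalized cost function

A *slab* is a union of consecutive columns of $\mathcal S$. A *lower set* has the form $\{s\in\mathcal S:s_2\le\ell(s_1)\}$ with $\ell$ affine. A *trapezoidal partition* divides $\mathcal S$ into slabs, and then divides each slab $\Pi$ into the successive differences of a chain
$$\emptyset=\Pi\cap U_0\subsetneq\Pi\cap U_1\subsetneq\dots\subsetneq\Pi\cap U_r=\Pi,$$
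where the $U_i$ are lower sets. These differences are its *cells*.

A *fit* $\theta$ is such a partition with a value in $\{-\Delta,0,\Delta\}$ on each cell. We also regard it as a vector in $\mathbb R^{\mathcal S}$, and write $q(\theta)$ for its number of cells. Our estimator is
$$\hat\theta\in\arg\min_\theta\big\{\sigma^{-2}\|Y-\theta\|^2+\beta q(\theta)\big\},\qquad \widehat R=\{s:\hat\theta(s)\ne0\},\tag{2.1}$$
with $\beta=4\log(6n^5)$. It uses $\sigma$ and $\Delta$, but not $K$, $H$, $\Lambda$ or $m^*$. Section A computes it exactly in $O(n^6)$ operations. We have not tried to optimize this cost.

## 3 Consistency theory

Our first result shows that every finite $K$ yields a power saving.

**Theorem 1.** (Consistency) *Suppose Assumptions 1–3 hold with $H\le\sqrt\kappa$. Then*
$$\mathbb E\,D(\widehat R,R^*)\le C\Lambda(m^*)^3K^4\,\frac{\sigma^2}{\Delta^2}\,\sqrt\kappa\,\Big(\frac{H^2}{\kappa}\Big)^{1/(240K+2)}\log n .$$

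When $\Delta/\sigma$ and the other parameters are fixed, the bound is $O(n^{1/2-1/(240K+2)}\log n)$. A power saving remains with as many as $n^{1/2-\eta}$ components and holes, for any $\eta>0$.

Separated anomalies can also be counted and recovered individually. Suppose that, for known $\delta$ and $d_0$, each $R_j^*$ has at least $\delta$ sites and diameter at most $d_0$, and distinct regions are more than $d_0$ apart. Repeatedly remove from $\widehat R$ a largest subset of diameter at most $d_0$, as long as this subset has at least $\delta/2$ sites. Call the removed sets $\widehat R_1,\dots,\widehat R_{\hat m}$.

**Corollary 1.** *With probability at least $1-4\,\mathbb E D(\widehat R,R^*)/\delta$, we have $\hat m=m^*$ and, after relabelling, $D(\widehat R_j,R_j^*)\le2D(\widehat R,R^*)$ for all $j$.*

Theorem 1 rests on the following geometric fact.

**Theorem 2.** (Flatness) *Let a polygonal path have length $L$ and order at most $k$. If it contains $M$ non-overlapping arcs whose convex hulls each have area at least $v>0$, then*
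$$M^{2+1/(30k)}\le 8L^2/v .$$

Arcs are non-overlapping when their parameter intervals have disjoint interiors. Length alone gives $M^2\le L^2/v$, which a sawtooth attains up to a constant. The extra power arises as follows. Seen from a point on the curve, each scale at which the curve fails to be flat sweeps out a definite angle. The total angle swept is at most $\pi k$, so the curve must flatten once in every $O(k)$ scales. Affine invariance makes these gains multiply.

## 4 Minimax detection rate

Let $\mathfrak M_{K,H}$ be the minimax risk
$$\mathfrak M_{K,H}=\inf_{\widetilde R}\ \sup_{R\in\mathcal R_{K,H}}\mathbb E_R\,D(\widetilde R,R),$$
where under $\mathbb E_R$ the mean is $\Delta\mathbf 1_R$ and the errors are independent $\mathcal N(0,\sigma^2)$ variables. We continue to assume $\sigma/\sqrt n\le\Delta\le\sigma$.

### 4.1 Minimax optimality of the estimator

**Definition 3.** (Caps) If the chord of a boundary arc avoids $\mathcal S$, the *cap* of the arc is the set of sites enclosed by the arc together with its chord. Let $T=T_{K,H}(n,a)$ be the maximum of $\sum_i|B_i|$ over boundaries allowed in $\mathcal R_{K,H}$ and families of non-overlapping arcs whose caps $B_i$ satisfy $|B_i|\le a$.

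**Theorem 3.** (Adaptive minimax optimality) *For all $K\ge1$ and $1\le H\le\infty$,*
$$\frac{T}{10K}\le\mathfrak M_{K,H}\le\sup_{R\in\mathcal R_{K,H}}\mathbb E_R\,D(\widehat R,R)\le CK^2\,T\log n .$$

Hence (2.1) is within a factor $CK^3\log n$ of the minimax risk on all these classes at once. This includes $H=\infty$, where Theorem 1 gives no rate.

### 4.2 Dependence of the exponent on the number of segments

The next result shows that the saving in Theorem 1 must deteriorate as $K$ grows.

**Theorem 4.** (Lower bound) *For all $K,H\ge1$,*
$$\mathfrak M_{K,H}\ge c_K\,\frac{\sigma^2}{\Delta^2}\,\kappa^{1/2-C\phi(K)} .$$
*For $K\ge17$, the bound also holds with exponent $\log10/\log900>0.338$.*

The least favourable regions in the proof are bounded by one simple polygon, so the difficulty does not come from holes or fragmentation.

Take $\Delta=\sigma$, fix $H<\infty$, and let $\gamma_K$ be any limit point of $\log\mathfrak M_{K,H}/\log n$ as $n\to\infty$. Theorems 1 and 4 give
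$$\frac1{240K+2}\ \le\ \frac12-\gamma_K\ \le\ \frac{C\log^{3/2}(2K)}{\sqrt K}.\tag{4.1}$$
In particular, the exponent takes infinitely many values as $K$ varies. This quantifies the trade-off between flexibility and accuracy. On the timeline, by contrast, a fixed number of segments does not affect the exponent. The exact order in (4.1) remains open, as does uniqueness of the limit point. By Theorem 3, both are purely geometric questions about $T$.

**Remark 1.** No fixed finite set of directions gives a power saving. Take a triangle with a side parallel to none of them, and replace that side by a sufficiently shallow sawtooth. Lines in the given directions still meet the region in one segment. There is room for order $\sqrt\kappa$ teeth with order $a$ sites each, so the argument of Section C.3 gives a risk of order at least $a\sqrt\kappa$.

## 5 Extending to metric entropy and lattice points

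### 5.1 Metric entropy

Let $\mathcal N_K(\eta)$ be the $\eta$-covering number, for the area of the symmetric difference, of the subsets of $[0,1]^2$ bounded by a simple polygon of order at most $2K$. For convex sets, $\log\mathcal N_1(\eta)\asymp\eta^{-1/2}$ (Dudley, 1974; Bronshtein, 1976). For Lipschitz boundaries the entropy has order $\eta^{-1}$.

**Theorem 5.** *For every $K$ and all sufficiently small $\eta$,*
$$c_K\,\eta^{-1+C\phi(K)}\le\log\mathcal N_K(\eta)\le C_K\,\eta^{-1+1/(60K+1)}\log(1/\eta).$$

The phenomenon in (4.1) is therefore a property of the sets themselves, independent of the lattice design and the noise model.

### 5.2 Lattice points on curves

Let $\mathcal J_k(N)$ be the largest number of points of $\{1,\dots,N\}^2$ on a simple arc that meets every line in at most $k$ points. For strictly convex arcs, Jarník (1926) proved that the maximum has order $N^{2/3}$. For fixed $k$, the collinearity theorem of Pomerance (1980) implies $\mathcal J_k(N)=o(N)$. We know of no earlier power saving for general $k$.

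**Theorem 6.** *For all $k\ge2$,*
$$c_k\,N^{1-C\phi(k)}\le\mathcal J_k(N)\le Ck^2N^{1-1/(60k+1)} .$$

# Supplementary Material

We use two elementary facts without comment. First, the number of edges met by a line through no vertex is unchanged by small perturbations of the line. In particular, subdividing edges preserves the order. Second, curves of order at most $k$ in a square of side $d$ have total length at most $2kd$. This follows by integrating the crossing counts of horizontal and vertical lines.

## A Algorithm for exact detection

There are at most $n$ slabs. There are at most $n^2$ lower sets, and they can be listed by perturbing lines through pairs of sites.

For each slab $\Pi$, form a directed acyclic graph on the sets $\Pi\cap U$, with one arc for each strict inclusion. Give an arc the weight $\beta$ plus the normalized squared error of its cell under the best of the three values. A shortest path from $\emptyset$ to $\Pi$ gives the optimal fit on $\Pi$. There are at most $n^4$ arcs, each evaluated in $O(n)$ operations, so all slabs together cost $O(n^6)$.

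The best division into slabs is then found by one-dimensional optimal partitioning (Jackson et al., 2005). Each step in Corollary 1 is a maximum clique problem in a unit disk graph, which is solvable in polynomial time (Clark et al., 1990).

## B Proof of Theorem 2

For a polygonal path $\gamma:[0,L]\to\mathbb R^2$ parametrized by arclength, define
$$Z(\gamma)=\int_0^L\!\!\int_0^L|\gamma'(t)\wedge\gamma'(u)|\,dt\,du=\sum_{e,e'}|e\wedge e'|,$$
where $\wedge$ is the determinant and the sum is over ordered pairs of edge vectors. Then $Z(\gamma)\le L^2$, and passing to a subpath cannot increase $Z$. Linear maps of determinant one preserve $Z$, order and area.

Let $\mathcal D_j$ be the partition of the parameter interval into $2^j$ equal parts. The first lemma is in the spirit of the quadratic Crofton formula (see Steinerberger, 2022).

**Lemma B.1.** *If $\gamma$ has order at most $k$, then*
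$$\sum_{j\ge0}2^j\sum_{I\in\mathcal D_j}Z(\gamma|_I)\le4\pi kL^2 .$$

*Proof.* Let $\mathbf n(t,u)$ be the unit vector along $\gamma(u)-\gamma(t)$. It is defined for almost every $(t,u)$. Fix $t$ such that $\gamma(t)$ is not a vertex. As $u$ varies, the line through $\gamma(t)$ and $\gamma(u)$ turns with angular speed
$$\frac{|\mathbf n\wedge\gamma'(u)|}{|\gamma(u)-\gamma(t)|}\ge\frac{|\mathbf n\wedge\gamma'(u)|}{|u-t|}.$$
Almost every line through $\gamma(t)$ meets at most $k$ edges, and directions of lines form a circle of length $\pi$. By change of variables on each edge, the angular speed has integral at most $\pi k$.

For unit vectors, $|\gamma'(t)\wedge\gamma'(u)|\le|\mathbf n\wedge\gamma'(t)|+|\mathbf n\wedge\gamma'(u)|$. By symmetry in $t$ and $u$,
$$\int_0^L\!\!\int_0^L\frac{|\gamma'(t)\wedge\gamma'(u)|}{|t-u|}\,dt\,du\le2\pi kL .$$
Finally, the sum of $2^j$ over those $j$ for which $t$ and $u$ share an interval of $\mathcal D_j$ is at most $2L/|t-u|$. ∎

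The second lemma is the minimal perimeter normalization of convex geometry (Petty, 1961).

**Lemma B.2.** *A polygonal path not contained in a line has an image under $SL_2(\mathbb R)$ whose length $L$ satisfies $L^2\le2Z$.*

*Proof.* The edges span the plane, so the length of the image tends to infinity with the norm of the map. Hence some image $\gamma$ has minimal length. Differentiating the length along $\exp(xB)$, for $B$ symmetric and traceless, gives $\int\gamma'^\top B\gamma'=0$. Thus $\int\gamma'\gamma'^\top$ is $L/2$ times the identity, and
$$Z\ge\iint\{\gamma'(t)\wedge\gamma'(u)\}^2\,dt\,du=2\det\int\gamma'\gamma'^\top=L^2/2 .\qquad∎$$

*Proof of Theorem 2.* Put $\nu=1/(30k)$, and call the $M$ given arcs marked. Consider the subpaths that run from the start of a marked arc to the end of the same or a later one. Choose such a subpath $\gamma$ minimizing $Z(\gamma)/m^{2+\nu}$, where $m$ is its number of marked arcs. Let $\rho$ be the minimum. Any subpath containing $m'$ whole marked arcs then has $Z\ge\rho\,(m')^{2+\nu}$. In particular $L^2\ge\rho M^{2+\nu}$, so it suffices to show $\rho\ge v/8$.

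Normalize $\gamma$ by Lemma B.2, and let $L_0$ be its new length. An arc of length $l$ lies in a disc of radius $l/2$, so each marked arc has length at least $\sqrt v$. Therefore
$$\rho\,m^{2+\nu}=Z(\gamma)\ge L_0^2/2\ge m^2v/2 .$$
It remains to prove $m^\nu\le4$.

Let $2^j\le m$, and let $m_I$ be the number of whole marked arcs in $\gamma|_I$. Then $\sum_{I\in\mathcal D_j}m_I\ge m-2^j$. By minimality and Jensen's inequality,
$$2^j\sum_{I\in\mathcal D_j}Z(\gamma|_I)\ge4^j\rho\Big(\frac{m-2^j}{2^j}\Big)^{2+\nu}\ge Z(\gamma)\Big(2^{-j\nu}-\frac{3\cdot2^j}{m}\Big).$$
Sum over $0\le j\le\lfloor\log_2m\rfloor$. Lemma B.1 and $L_0^2\le2Z(\gamma)$ give
$$\frac{1-m^{-\nu}}{\nu\log2}-6\le8\pi k .$$
Hence $1-m^{-\nu}\le(8\pi+6)(\log2)/30<3/4$, as required. ∎

## C Proofs of Theorems 1 and 3 and Corollary 1

In this section $k=2K$ and
$$p=\frac1{2+1/(30k)}=\frac12-\frac1{240K+2}.$$

### C.1 Properties of caps

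Call a boundary *generic* if no vertex lies on a line through two sites, and no line spanned by an edge contains a site. A suitable arbitrarily small translation makes a boundary generic without changing its order or the set it encloses.

**Lemma C.1.** *Consider a boundary of order at most $k$.*

1. *Replacing an arc by its chord does not increase the order. If the chord avoids $\mathcal S$, the enclosed set changes by symmetric difference with the cap.*
2. *Given non-overlapping arcs, any line meets at most $k$ of their caps. In particular, each site lies in at most $k$ caps.*
3. *Suppose the boundary is generic. Take an arc, possibly a whole closed curve, whose endpoints are vertices and whose chord avoids $\mathcal S$. It can be cut into consecutive arcs so that the last cap has fewer than $a$ sites and every other cap has exactly $a$.*

*Proof.* (1) A generic line that crosses the chord separates its endpoints, so it crosses the arc. The second claim is additivity of crossing numbers modulo two.

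(2) Choose a site on the line in each cap that it meets. A small disc around each chosen site is enclosed by the corresponding arc and chord. A nearby generic line meets all these discs, so it crosses each of these closed curves at least twice. It crosses each chord at most once, and therefore crosses each arc. There can be at most $k$ such arcs.

(3) Fix the initial point $z$, and let the other endpoint move along the arc. Since $z$ lies on no line through two sites, the moving chord contains at most one site at a time. By genericity, it contains a site for only finitely many positions. The cap size therefore starts at zero and changes by at most one at each of these positions.

If the size never reaches $a$, stop. Otherwise it equals $a$ on an interval of positions. Cut at a nonterminal position in this interval that lies on no line joining a site to another site or to the terminal vertex. Only finitely many positions are excluded. Repeat from the cut. The process ends because, by (2) applied to the columns, there are at most $kN$ nonempty caps. ∎

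By (3), if such an arc has a cap of at least $a$ sites, it contains an arc whose cap has exactly $a$. Applying this to a generic square around $\mathcal S$ gives
$$T\ge a.\tag{C.1}$$

**Lemma C.2.** *For finite $H$, $\ T\le CK^2a\,\{H+H^{1-2p}(n/a)^p\}$.*

*Proof.* Take a family of arcs as in Definition 3. Along each curve, collect consecutive arcs into groups, closing a group as soon as its total cap size exceeds $ka$. A closed group has total size at most $(k+1)a$. At most $ka$ is left over on each curve.

A closed group has at least $k+1$ nonempty caps. By Lemma C.1(2), their union $X$ is not collinear and has more than $a$ sites. By Pick's theorem, its convex hull has area at least $(|X|-2)/2\ge|X|/6>a/6$. This hull lies in the convex hull of the subpath spanned by the group.

Let $L_h$ be the lengths of the curves, so that $\sum_hL_h\le3kN$. By Theorem 2 and concavity, the number of closed groups is at most
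$$\sum_h(48L_h^2/a)^p\le H^{1-2p}(432k^2n/a)^p .$$
Multiply by $(k+1)a$ and add the leftover $kaH$. ∎

### C.2 The upper bounds

We begin with a standard penalization argument (see Barron et al., 1999). Let $\theta^*=\Delta\operatorname{sign}(\mu)$.

**Lemma C.3.** *For every deterministic fit $\bar\theta$,*
$$\mathbb E\,D(\widehat R,R^*)\le8\Lambda\,|\{\bar\theta\ne\theta^*\}|+2\beta a\,q(\bar\theta).$$

*Proof.* Put $\mathcal E(\theta)=\|\mu-\theta\|^2-\|\mu-\theta^*\|^2$. Checking each site gives
$$\|\theta-\theta^*\|^2\le\mathcal E(\theta)\le4\Lambda\Delta^2\,|\{\theta\ne\theta^*\}| .$$
Define
$$\Xi(\theta)=\sigma^{-2}\big\{2\langle\varepsilon,\theta-\theta^*\rangle-\tfrac12\|\theta-\theta^*\|^2\big\}-\beta q(\theta).$$
Assumption 1 gives $\mathbb Ee^{\Xi(\theta)/4}\le(6n^5)^{-q(\theta)}$. There are at most $n^5$ possible cells, and hence at most $(3n^5)^q$ fits with $q$ cells. Thus $\mathbb E\max_\theta e^{\Xi(\theta)/4}\le1$, and $\mathbb E\,\Xi(\hat\theta)\le0$ by Jensen's inequality.

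Comparing the costs of $\hat\theta$ and $\bar\theta$ gives
$$\tfrac12\|\hat\theta-\theta^*\|^2\le\sigma^2\Xi(\hat\theta)+\mathcal E(\bar\theta)-2\langle\varepsilon,\bar\theta-\theta^*\rangle+\sigma^2\beta q(\bar\theta).$$
Take expectations and use $\Delta^2D(\widehat R,R^*)\le\|\hat\theta-\theta^*\|^2$. ∎

We now construct $\bar\theta$. Choose a generic boundary for each $R_j^*$, cut each curve by Lemma C.1(3), and replace all arcs by their chords. A curve with no cap of size $a$ collapses to a point and is discarded. A curve with $M\ge1$ such caps retains $M+1\le2M$ edges. The new boundary thus has at most $2T/a$ edges and order at most $k$. It encloses a set $\bar R_j$ with $D(\bar R_j,R_j^*)\le T$.

Together, the new boundaries have $V\le2m^*T/a$ edges and order at most $k'=m^*k$. Each edge is crossed transversally, at points interior to both edges, by at most $k'$ others. To see this, shift its supporting line slightly. Hence there are at most $(k'+1)V$ vertices and crossings. After a small translation, none of them has an integer abscissa.

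Cut vertically through these points. Each resulting strip is spanned by at most $k'$ edges, and these are ordered vertically. We obtain a trapezoidal partition with at most
$$(k'+1)\{1+(k'+1)V\}\le C(m^*)^3K^2\,T/a$$
cells, where we used (C.1). Each cell is contained in or disjoint from each $\bar R_j$.

Give a cell the value $\Delta\operatorname{sign}(\mu_j^*)$ for the first $\bar R_j$ containing it, and zero if there is none. Then $|\{\bar\theta\ne\theta^*\}|\le m^*T$, and Lemma C.3 yields
$$\mathbb E\,D(\widehat R,R^*)\le C\Lambda(m^*)^3K^2\,T\log n .$$
With $m^*=\Lambda=1$, this is the upper bound of Theorem 3. Theorem 1 follows from Lemma C.2, because $H\le H^{1-2p}\kappa^p$ when $H\le\sqrt\kappa$. ∎

### C.3 The lower bound in Theorem 3

We use Assouad's method. Take a boundary and caps $B_1,\dots,B_M$ attaining $T$. Independently replace each arc by its chord with probability $1/2$. By Lemma C.1(1), this defines a prior on $\mathcal R_{K,H}$.

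Fix a site $s\in B_i$, and condition on all choices except the $i$th. The two remaining regions disagree at $s$. Their mean vectors are at distance $\Delta\sqrt{|B_i|}\le\sqrt2\,\sigma$. Every estimator therefore misclassifies $s$ with probability at least $\Phi(-1/\sqrt2)>1/5$, where $\Phi$ is the standard normal distribution function.

By Lemma C.1(2), $|\bigcup_iB_i|\ge T/k$. The Bayes risk is thus at least $T/(5k)=T/(10K)$. ∎

### C.4 Proof of Corollary 1

By Markov's inequality, it suffices to work on the event $e:=D(\widehat R,R^*)<\delta/4$. A set of diameter at most $d_0$ meets at most one true region. A subset of $\widehat R$ that meets none has at most $e$ sites, and is not selected.

While some $R_j^*$ is untouched, the set $\widehat R\cap R_j^*$ is available and has more than $\delta/2$ sites, so the procedure continues. Let $X$ be the first selected set that meets $R_j^*$. Maximality gives
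$$|(\widehat R\cap R_j^*)\setminus X|\le|X\setminus R_j^*|\le|\widehat R\setminus R^*| .$$
Hence $D(X,R_j^*)\le2e$. Any later candidate meeting $R_j^*$ has at most $2e<\delta/2$ sites. Each region is therefore selected exactly once. ∎

## D Proof of Theorem 4

Let $b\ge2$ and $A,P\ge1$ be integers. A *$(b,A,P)$-block* is a continuous function $f$ on $[0,1]$, vanishing at both ends, with two properties.

- It is linear on each of the $b$ consecutive intervals of length $1/b$, and $|f'|\le A-1$.
- Every affine function $\ell$ with $|\ell'|\le A$ satisfies $\min_I|f-\ell|\le1/b$ for at most $P$ of these intervals $I$.

We first show that a block can be nested to any depth at bounded order. We then construct blocks with $b$ exponentially large in a power of $P$.

### D.1 Nesting by shears

The *tent* is the graph of $\min(u,1-u)$ on $[0,1]$.

**Lemma D.1.** *Suppose a $(b,A,P)$-block exists, and put $w=1/(3Ab)$. For each integer $t\ge0$ there is a simple closed polygon of order at most $3P+4$, in a square of side $2A$, with the following property. It contains $b^t$ non-overlapping arcs, each a translate of the image of the tent under*
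$$(x,y)\mapsto w^t(x,\ y+2Atx).$$

*Proof.* Put $h=1/b$ and $F_0(u)=\min(u,1-u)$. Divide each of the $b$ intervals $I$, with midpoint $x_I$, into a central *box* of length $w$ and two *flanks*. On the box define
$$F_{t+1}\big(x_I+w(u-\tfrac12)\big)=f(x_I)+w\big\{2A(u-\tfrac12)+F_t(u)\big\},\qquad0\le u\le1 .$$
Set $F_{t+1}=f$ at the endpoints of $I$, and interpolate linearly on the flanks. We prove by induction that:

- (a) $|F_t(u)|\le A\min(u,1-u)$.
- (b) All slopes of $F_t$ are at least $-A$.
- (c) A line through no vertex meets the graph of $F_t$ at most $3P+2$ times, and at most $3P$ times if its slope is less than $A$.

These hold for $t=0$. Assume them for $t$, and put $\psi=F_{t+1}-f$. By (a), the expression in braces has absolute value at most $A$. On a box, therefore,
$$|\psi|\le wA+(A-1)w/2=(h-w)/2,$$
which is the length of a flank. Hence $|\psi'|\le1$ on the flanks, and everywhere
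$$|\psi(x)|\le\operatorname{dist}(x,h\mathbb Z).\tag{D.1}$$
This gives (a). Slopes of $F_{t+1}$ lie in $[-A,A]$ on flanks and are at least $A$ on boxes, which gives (b).

For (c), let the line have slope $\chi$. By perturbation we may assume that $\chi$ is finite and is not $\pm A$ or $3A$.

*Case $\chi<-A$.* There is at most one intersection, by (b).

*Case $|\chi|<A$.* By (D.1) and the block property, intersections occur in at most $P$ intervals. Each flank contributes at most one. So does each box, since its slopes exceed $\chi$. The total is at most $3P$.

*Case $A<\chi<3A$.* If a point of $h\mathbb Z$ lies between $x$ and $y$, then (D.1) gives $|\psi(x)-\psi(y)|\le|x-y|$. The corresponding chord of $F_{t+1}$ has slope at most $A$. All intersections therefore lie in one interval. Its flanks contribute at most two. In its box, the line corresponds to a line of slope $\chi-2A<A$ meeting the graph of $F_t$, which contributes at most $3P$.

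*Case $\chi>3A$.* By (a) for $F_t$, a chord from an endpoint of a box to another point of that box has slope at most $3A$. Splitting at box endpoints, we see that any chord whose ends are not in a common box has slope at most $3A$. So either there is at most one intersection, or all intersections lie in one box. In the latter case there are at most $3P+2$, by induction.

This proves (c). Close the graph of $F_t$ with two edges meeting at $(1/2,-A)$. By (a), the polygon is simple and lies in $[0,1]\times[-A,A]$. Its order is at most $3P+4$. The boxes of depth $t$ contain the required tents. ∎

### D.2 A random block

We sum independent perturbations over $J$ dyadic scales and take a union bound over lines. Korsky (2026) uses this scheme to build lattice paths of length about $2^J$ with $O(J^3)$ collinear vertices. We need to count near-intersections, and we obtain a smaller power of $J$ from a supermartingale.

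**Lemma D.2.** *For every integer $J\ge2$ there is a $(2^J,\,2J+3,\,P)$-block with $P\le CJ^2\log J$.*

*Proof.* Put $h_j=2^{-j}$, and let $\mathcal D_j$ be the dyadic partition of $[0,1]$ into intervals of length $h_j$. Let $\xi_{j,i}$ be independent and uniform on $[-1,1]$. For $1\le j\le J$, let $g_j$ be linear on each interval of $\mathcal D_j$, with $g_j(ih_j)=h_j\xi_{j,i}$. Then $|g_j|\le h_j$ and $|g_j'|\le2$. Write $\mathbb E_j$ for expectation given $g_1,\dots,g_j$.

Fix an affine function $\ell$. For $0\le j\le J$, define
$$e_j=g_1+\dots+g_j-\ell,\qquad r_j=e_j',\qquad \Psi_j=h_j^{-1}(1+|r_j|)\,\mathbf 1\{|e_j|\le3h_j\}.$$
On $I\in\mathcal D_j$ the slope is a constant $r_j(I)$, and the set where $|e_j|\le3h_j$ has length at most $\min\{h_j,6h_j/|r_j(I)|\}$. Hence
$$\int_I\Psi_j\le7.\tag{D.2}$$
If $\min_I|e_j|\le2h_j$, that set has length at least $h_j/(1+|r_j(I)|)$, so $\int_I\Psi_j\ge1$. Consequently $W=\int_0^1\Psi_J$ bounds the number of $I\in\mathcal D_J$ with $\min_I|e_J|\le2h_J$.

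*Step 1: a random walk estimate.* Let $S_u$ be a random walk from zero whose steps are differences of two independent uniforms on $[-1,1]$. Put
$$\omega(r)=1+\frac{\sqrt J}{1+|r|},\qquad \Omega_r=\sum_{u=0}^{J-1}\omega(r+S_u),\qquad \alpha=\sup_r\mathbb E\,\Omega_r .$$
For $u\ge1$, Fourier inversion bounds the density of $S_u$ by $(2\pi)^{-1}\int(\sin x/x)^{2u}dx\le C/\sqrt u$. Also $|S_u|\le2u$. Thus
$$\mathbb E(1+|r+S_u|)^{-1}\le C\log(1+2u)/\sqrt u,$$
and $\sup\omega\le\alpha\le CJ\log J$.

Expanding $\Omega_r^m$ over ordered times and using the Markov property gives $\mathbb E\,\Omega_r^m\le m!\,\alpha^m$. This is the argument of Khas'minskii (1959), and it yields
$$\sup_r\mathbb E\exp\{\Omega_r/(2\alpha)\}\le2.\tag{D.3}$$

*Step 2: a local potential.* Put $\tau=1/(12\alpha)$. For $I\in\mathcal D_j$, define
$$V_j(I)=\mathbb E_j\int_I\Psi_J(x)\exp\Big\{\tau\sum_{i=j+1}^J\omega(r_i(x))\Big\}dx,\qquad V_j=\sum_{I\in\mathcal D_j}V_j(I).$$
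Then $V_J=W$, and $V_j(I)$ is a function of the restriction of $e_j$ to $I$. We claim that
$$V_j(I)\le360\,\omega(r_j(I)).\tag{D.4}$$

For $j=J$, this follows from (D.2). Let $j<J$, and fix a non-dyadic $x\in I$. For $i>j$, write
$$r_i(x)=r_j(x)+g_{j+1}'(x)+S_{i-j-1},$$
where the walk is formed from $g'_{j+2}(x),g'_{j+3}(x),\dots$. Deleting the term $g'_{j+1}(x)$ changes each of $1+|r_i|$ and $\omega(r_i)$ by a factor of at most three. After this deletion, $g_{j+1}$ enters the integrand only through the event $|e_J(x)|\le3h_J$.

That event requires $|e_j(x)|\le3h_j$. Moreover, $g_{j+1}(x)$ has density at most $1/h_{j+1}$, since one of its two independent summands is uniform on an interval of length at least $h_{j+1}$. Given all other levels, the event therefore has probability at most $12h_J/h_j$.

The conditional expectation of the integrand is thus at most
$$36\,h_j^{-1}\mathbf 1\{|e_j(x)|\le3h_j\}\ \mathbb E\big[(1+|r+S_{J-j-1}|)\,e^{3\tau\Omega_r}\big],\qquad r=r_j(I).$$
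By Cauchy–Schwarz, (D.3) and $\mathbb ES_u^2\le u$, the last expectation is at most $\sqrt2(1+|r|+\sqrt J)$. The whole expression is then at most $36\sqrt2\,\omega(r)\Psi_j(x)$. Integrating and using (D.2) proves (D.4).

*Step 3: the supermartingale.* Put $\lambda=\tau/720$, and let $X_I=\lambda V_{j+1}(I)$ for $I\in\mathcal D_{j+1}$. By (D.4), $0\le2X_I\le\tau\omega(r_{j+1}(I))$.

Given $g_1,\dots,g_j$, the variable $X_I$ depends only on the two variables $\xi_{j+1,i}$ at the endpoints of $I$. So the even-numbered $X_I$ are conditionally independent, and so are the odd-numbered ones. By Cauchy–Schwarz, $y\le e^{y-1}$ and $e^y-1\le ye^y$,
$$\begin{aligned}
\mathbb E_je^{\lambda V_{j+1}}
&\le\prod_I\big(\mathbb E_je^{2X_I}\big)^{1/2}
\le\exp\Big\{\sum_I\mathbb E_j\big[X_Ie^{2X_I}\big]\Big\}\\
&\le\exp\Big\{\lambda\sum_I\mathbb E_j\big[V_{j+1}(I)\,e^{\tau\omega(r_{j+1}(I))}\big]\Big\}=e^{\lambda V_j}.
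\end{aligned}$$
The final equality is the tower property. By (D.4), $\lambda V_0\le\tau\alpha/2=1/24$. Hence $\mathbb Ee^{\lambda W}\le2$, where $1/\lambda\le CJ\log J$.

*Step 4: all lines.* Consider the affine functions whose values at $0$ and $1$ are multiples of $h_J$ in $[-2J-7,2J+7]$. There are at most $e^{CJ}$ of them. By a union bound, some realization of $g=g_1+\dots+g_J$ has $W\le CJ^2\log J$ for all of them.

Let $\ell_0$ be the affine function agreeing with $g$ at $0$ and $1$, and put $f=g-\ell_0$. Since $|g|\le1$, we have $|f'|\le2J+2$. Suppose $|\ell'|\le2J+3$ and $\ell$ comes within $h_J$ of $f$. Then $|\ell+\ell_0|\le2J+7$ on $[0,1]$, so $\ell+\ell_0$ is uniformly within $h_J$ of a function in our finite family. That function comes within $2h_J$ of $g$ on every interval where $\ell$ comes within $h_J$ of $f$. This proves the block property. ∎

### D.3 Completion of the proof

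Take a block with $3P+4\le2K$, and put
$$\zeta=\frac{\log b}{\log(3Ab)},\qquad X=\frac{\sqrt{n/a}}{12A},$$
so that $b=w^{-\zeta}$. Suppose first that $X\ge1$, and let $t$ be the largest integer with $w^{-t}\le X$. Dilate the polygon of Lemma D.1 by $N/(2A)$. Translate it into $(0,N+1)^2$ so that it is generic and the chords of its tents avoid $\mathcal S$.

Each tent and its chord bound a sheared copy of an isosceles triangle with base $d\ge6\sqrt a$ and height $d/2$. The unsheared triangle contains an open axis-parallel square of side $d/3$. Every translate of it therefore has at least $(d/3-1)^2\ge a$ lattice points in its interior. The shear has integer coefficient $2At$ and preserves $\mathbb Z^2$, so each tent has a cap of at least $a$ sites.

By Lemma C.1(3), each tent contains an arc with a cap of exactly $a$ sites. Hence
$$T\ge ab^t\ge aX^\zeta/b .$$
If $X<1$, the bound $T\ge aX^\zeta/b$ follows from (C.1). In both cases, Theorem 3 gives
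$$\mathfrak M_{K,H}\ge\frac{c}{KAb}\,\frac{\sigma^2}{\Delta^2}\,\kappa^{\zeta/2}.$$

The zero function is a $(10,1,10)$-block. It has $3P+4=34$ and $\zeta/2=\log10/\log900$, which proves the claim for $K\ge17$.

For large $K$, apply Lemma D.2 with $J=\lfloor c\sqrt{K/\log K}\rfloor$, where $c$ is small enough that $3P+4\le2K$. Then
$$1-\zeta\le\frac{\log(6J+9)}{J\log2}\le C\phi(K).\tag{D.5}$$
For the finitely many remaining $K$, enlarge $C$ until the exponent in Theorem 4 is nonpositive, and use (C.1). ∎

## E Proofs of Theorems 5 and 6

After enlarging $C$, both lower bounds are trivial for bounded $K$ or $k$. We therefore take these parameters large when proving them.

*Proof of Theorem 5.* Let $p$ be as in Section C, and let $0<v<1/2$. Cut the boundary into consecutive arcs whose convex hulls have area exactly $v$, except that the last may have less. By Theorem 2, there are $M\le C_Kv^{-p}$ arcs. Replacing them by chords changes the enclosed region by area at most $Mv$.

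Round the vertices down to the grid $v\mathbb Z^2$, one at a time. Each move changes the region only within two triangles of area at most $v$ each. We obtain a cover of radius $C_Kv^{1-p}$ and log-cardinality at most $C_Kv^{-p}\log(1/v)$. Since $p/(1-p)=1-1/(60K+1)$, the upper bound follows.

For the lower bound, scale the polygon of Lemma D.1 into the unit square, using the block in (D.5). Replacing any of its tents by chords leaves a simple polygon of order at most $2K$. The $b^t$ triangles have disjoint interiors, and each has area $c_Kw^{2t}$.

By the Varshamov–Gilbert bound, for $b^t\ge8$ there are at least $2^{b^t/8}$ such polygons, any two of which differ in at least $b^t/8$ triangles. Their mutual distances are at least $c_Kw^{(2-\zeta)t}$. Hence $\log\mathcal N_K(\eta)\ge c_K\eta^{-\zeta/(2-\zeta)}$ for small $\eta$. Finally, $\zeta/(2-\zeta)\ge1-2(1-\zeta)$, and (D.5) applies. ∎

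*Proof of Theorem 6.* Join the lattice points in their order along the arc. A generic line that crosses a chord also meets the corresponding subarc. The resulting path thus has order at most $k$ and length at most $2kN$. Any $k+1$ consecutive points are not collinear, so their convex hull has area at least $1/2$. Theorem 2 gives
$$\lfloor\mathcal J_k(N)/(k+1)\rfloor^{2+1/(30k)}\le64k^2N^2,$$
which is the upper bound.

For the lower bound, take the dilated graph of $F_t$ from Section D.3 with $a=1$, and let $k'=3P+2$. We may assume $X\ge1$, since bounded $N$ is absorbed into $c_k$. The graph has at least $c_{A,b}N^\zeta$ tents, and each triangle contains a site in its interior.

Move each apex to such a site. The path remains a graph, and its order does not increase. Indeed, a line separating the new apex from both endpoints also separates the old apex from them. Now merge consecutive collinear edges.

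Any line meets at most $4k'+1$ closed edges. An edge that meets the line without lying in it is crossed by one of two nearby parallel lines, so there are at most $2k'$ such edges. Every edge lying in the line, except possibly the last edge of the path, is followed by one of these.

By compactness, the same bound holds for sufficiently small neighbourhoods of the edges. Within these neighbourhoods, replace each edge by the graph of a strictly convex quadratic with the same endpoints. The resulting simple arc contains the chosen sites, and it meets every line at most $8k'+2$ times. Choose $J\asymp\sqrt{k/\log k}$ in Lemma D.2 so that $8k'+2\le k$. Then $1-\zeta\le C\phi(k)$, as in (D.5). ∎
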